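\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\def\cA{\mathcal A}
\def\cB{\mathcal B}
\def\cE{\mathcal E}
\def\cG{\mathcal G}
\def\cH{\mathcal H}
\def\cL{\mathcal L}
\def\cN{\mathcal N}
\def\cP{\mathcal P}
\def\cT{\mathcal T}
\def\one{\mathbf 1}
\def\E{\mathbb E}
\def\tr{\mathrm{tr}}

\title{Expanders and the Limits of Gaussian Smoothing of Shrinkage Parameters for Structured High-dimensional Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One way to bring a known network into Bayesian regression is to give the log-shrinkage parameters a Gaussian distribution that is smooth over the network. We determine the graphs of bounded degree on which this can improve the order of the posterior contraction rate. There are $p$ well-conditioned Gaussian predictors, of which $q=p^{o(1)}$ are important. These form $g=o(q)$ connected groups and have standardized coefficients at most $\log p$. The error variance is known, and the sample size lies between $q\log p$ and $p$. The prior mean and covariance of the log-shrinkage parameters are arbitrary, except that the covariance has norm at most $p^{o(1)}$. We prove that some such prior improves on the graph-free order $q\log p$ if and only if the graph has no subgraph in which all sets up to a polynomial size expand. Thus Gaussian smoothing can improve the rate on lattices and planar graphs, but not on random regular graphs. On the latter, ferromagnetic Ising priors also fail. So does the prior of Chang, Kundu and Long with learned edge weights, under restrictions on its hyperparameters and a prior mass condition at zero. A different way of learning the edge weights attains the rate $q\log\log p+g\log p$ on every graph of bounded degree. All results concern the full posterior, not its mode.
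\end{abstract}

\noindent Keywords: adaptive Bayesian shrinkage; expander graph; Gaussian random field; posterior contraction; structured sparsity.

\section{Introduction}

In genomics and imaging, the predictors of a regression often come with a known graph, and the important ones are expected to form a few connected groups, such as pathways. This knowledge has a precise value. Measured in units of $\sigma^2/n$, the squared error for estimating $q$ nonzero coefficients among $p$ is of order $q\log(p/q)$. If the support has $g$ connected components in a graph of bounded degree, the order $q+g\log p$ is attainable (Huang et al., 2011; Hegde et al., 2015). Barik et al.\ (2017) give matching sample size bounds for particular graphs. The factor $\log p$ then has to be paid once for each pathway, not once for each gene.

Bayesian methods mostly use the graph in one of two ways. The first places an Ising prior on inclusion indicators (Li and Zhang, 2010; Stingo et al., 2011). The second makes the local shrinkage parameters dependent. Chang et al.\ (2016) give their logarithms a Gaussian distribution whose precision matrix is the identity plus a graph Laplacian with random edge weights. Wu et al.\ (2019) use a Gaussian process for the log prior variances, and Kowal et al.\ (2019) use a non-Gaussian autoregression. The appeal of the second approach is that neighboring coefficients share a scale, while their signs and values remain free.

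Little is known about whether dependent shrinkage captures the value of the graph. The oracle property in Chang et al.\ (2016) is stated under conditions, (A5) and (B8) in that paper, which make the edge weights vanish. The evidence there that the graph helps is numerical. Cao and Lee (2021) prove selection consistency with an Ising prior. Lee et al.\ (2021) obtain contraction rates for piecewise constant coefficients, and Nandy and Sen (2023) study a random graph generated jointly with the support. Gao et al.\ (2020) obtain structured rates with priors that enumerate models. On the negative side, Castillo et al.\ (2015) and Bhattacharya et al.\ (2016) prove lower bounds for some shrinkage priors with independent local scales. We know of no result that says for which graphs dependence between the scales can improve the rate.

We answer this question for Gaussian dependence, when the design is Gaussian and well conditioned and the error variance is known. Suppose that the graph contains a subgraph of bounded degree in which every set of at most $m$ vertices has a boundary proportional to its size. If $q$ and the norm of the prior covariance are at most $m^{1/10}$, then the posterior error is at least of order $q\log m$ for some connected support (Theorem~\ref{thm:lower}). This holds however the mean and covariance are designed. Conversely, if a graph of bounded degree has no such subgraph with $m$ polynomial in $p$, we construct a covariance with rate $o(q\log p)$ for $g=o(q)$ and coefficients of subpolynomial size. Together these give an exact characterization (Corollary~\ref{cor}).

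We then consider priors with learned edge weights. The prior of Chang et al.\ (2016) meets the same obstacle, under restrictions on its hyperparameters and a prior mass condition at zero (Theorem~\ref{thm:ckl}). So do ferromagnetic Ising priors on regular expanders (Proposition~\ref{pro:ising}). The obstacle is not intrinsic to the problem. A prior that shares scales within random clusters is within a factor $\log\log p$ of the order $q+g\log p$ on every graph of bounded degree, for standardized coefficients up to $\log p$ (Theorem~\ref{thm:cluster}).

The proofs draw on several earlier ideas. That expanders embed poorly in Hilbert space goes back to Linial et al.\ (1995), and the link between expansion of small sets and traces of random walks is from Arora et al.\ (2015). Lower bounds through ratios of prior masses follow Castillo (2008). The upper bounds use the testing method of Ghosal et al.\ (2000) with a summability condition of the kind in Walker (2004). The main new step is to analyze the prior after tilting it toward zero. The tilted field is strongly log-concave, which lets us treat all means and covariances at once, with no assumption that the prior is sparse.

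Section 2 defines the priors and the graph property. Section 3 states the results, and Section 4 applies them to particular graphs. Section 5 discusses their limits, and the Appendix contains the proofs.

\section{Methodology}

\subsection{Model Specification}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\one_S$ for the indicator vector of a set $S$. Let $\cG=\langle V,E\rangle$ be a known graph on $V=\{1,\dots,p\}$. For a set $T$ of vertices, $\partial T$ is the set of edges with exactly one endpoint in $T$.

The data follow the linear model
\[
y=X\beta+\epsilon,\qquad \epsilon\sim\cN(0,\sigma^2I_n),
\]
and $\theta=\sqrt n\,\beta/\sigma$ is the vector of standardized coefficients. A \emph{Gaussian smoothing prior} is a prior of the form
\begin{equation}\label{eq:gs}
\beta_j=\sigma e^{-\alpha_j}W_j,\qquad \alpha\sim\cN(\mu,K),
\end{equation}
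where $W_1,\dots,W_p$ are independent copies of a variable $W$ and are independent of $\alpha$. The vector $\mu$ and the positive semidefinite matrix $K$ may depend in any way on the graph, the sample size and the sparsity. When $W$ is standard Laplace, $e^{\alpha_j}$ is the lasso shrinkage parameter of the $j$-th coefficient.

The prior of Chang et al.\ (2016), which we call the \emph{CKL prior}, is a mixture of priors \eqref{eq:gs}. It takes $W$ standard Laplace, $\mu$ a constant vector and $K=\nu\Omega^{-1}$. Here $\Omega$ is the identity plus the Laplacian of $\cG$ with edge weights $\omega_e>0$, and the weights have density proportional to
\begin{equation}\label{eq:omega}
|\Omega|^{-1/2}\prod_{e\in E}\omega_e^{a_\omega-1}\exp(-b_\omega\omega_e),\qquad a_\omega,b_\omega>0.
\end{equation}
Those authors also put a prior on $\sigma$. We hold $\sigma$ at its true value.

\subsection{Two Priors Built from Partitions}

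A random partition of $V$ is an \emph{$(m,\varepsilon)$-partition} if its parts always have at most $m$ vertices and the endpoints of each edge are separated with probability at most $\varepsilon$. Given such a partition with $2\le m\le p$, let $\Gamma_{jk}$ be the probability that $j$ and $k$ lie in the same part. The \emph{partition prior} is \eqref{eq:gs} with $W$ standard Laplace and
\begin{equation}\label{eq:partition}
K=s^2(I+\Gamma),\qquad \mu=\big(\tfrac12\log n+8s\sqrt{\log p}\big)\one,\qquad s=16m^2\log p.
\end{equation}
The rows of $\Gamma$ sum to at most $m$, so $\|K\|\le(m+1)s^2$. The partition serves only to define one fixed covariance matrix.

In the \emph{cluster prior}, the partition is a parameter that is learned from the data. Let the degrees of $\cG$ be at most $\Delta$. Keep each edge independently with probability $\varrho=(2e\Delta^2)^{-2}$, and call the resulting components clusters. The vector $\alpha$ is constant on each cluster, and its values on different clusters are independent $\cN(\frac12\log n+8\log p,\ \log p)$. Again $\beta_j=\sigma e^{-\alpha_j}W_j$ with $W$ standard Laplace. This is a Gaussian version of the divide-and-color model of H\"aggstr\"om (2001).

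The cluster prior is close in form to the CKL prior. If each weight in $\Omega$ tends to $0$ or $\infty$, then $\alpha$ becomes constant on clusters, but its variance on a cluster of size $k$ is $\nu/k$. The prior cost of releasing a cluster from shrinkage is then proportional to its size. In the cluster prior this cost does not depend on the size.

\subsection{Role of Expansion}

We say that $\cG$ \emph{contains an $(m,\phi)$-expander} if it has a nonempty subgraph $\cH$ such that
\[
|\partial_{\cH}T|\ge\phi|T|\qquad\text{for all }T\subset V(\cH)\text{ with }|T|\le m,
\]
where $\phi>0$ and $\partial_\cH$ counts only edges of $\cH$. This forces $|V(\cH)|>m$. Expanders are the only obstruction to good partitions.

\begin{pro}\label{pro:partition}
Let $0<\phi\le e^{-4}$ and $L=\frac12\log(1/\phi)$. If $\cG$ has degrees at most $\Delta$ and contains no $(m,\phi)$-expander, then it has an $(m,\varepsilon)$-partition with $\varepsilon=(2\Delta+\log L)/L+2\sqrt\phi$.
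\end{pro}

This is a quantitative form of results of Elek (2021) and Romero et al.\ (2023). The Appendix gives a short proof, because we need $\varepsilon$ to be independent of $m$.

\section{Theoretical Properties}

Let $\Theta(q,g,B)$ be the set of vectors $\theta$ with $\|\theta\|_\infty\le B$ that vanish outside some set of at most $q$ vertices inducing at most $g$ connected components of $\cG$. Throughout, $1\le g\le q$ are integers. Write $\E_0$ for expectation over $(y,X)$ when the true value is $\theta_0$. The posterior \emph{contracts at rate $r$} on a class if $\E_0\Pi(\|\theta-\theta_0\|^2>r\mid y,X)\to0$ uniformly over that class.

All results assume the following conditions.
\begin{enumerate}[label=(A\arabic*)]
\item The rows of $X$ are independent $\cN(0,\Sigma)$ vectors, independent of $\epsilon$. The eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$ for a constant $\kappa\ge1$.
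\item The variance $\sigma^2$ is known, $p\ge4$, and $\log p\le n\le p$.
\item The law of $W$ is fixed. It has a symmetric density that is nonincreasing on $(0,\infty)$, and $\log|W|$ has a log-concave density.
\end{enumerate}

Condition (A1) allows the predictors to be correlated along the graph. Condition (A3) holds for the Laplace, normal, Student and horseshoe distributions.

\subsection{Priors with a Fixed Covariance}

\begin{thm}\label{thm:lower}
Suppose that $\cG$ contains an $(m,\phi)$-expander whose own degrees are at most $\Delta$. There are constants $c,m_0>0$, depending only on $\phi$, $\Delta$, $\kappa$ and the law of $W$, for which the following holds. Let $m\ge m_0$, $q\le m^{1/10}$ and $1\le J\le(3/2)^g$. Let $\Pi_1,\dots,\Pi_J$ be Gaussian smoothing priors with arbitrary means and with covariances of norm at most $m^{1/10}$. Then there is $\theta_0\in\Theta(q,g,\sqrt{\log m})$ such that
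\[
\E_0\max_{i\le J}\ \Pi_i\big(\|\theta-\theta_0\|^2\le c\,q\log m\ \big|\ y,X\big)\le 2/p+m^{-cq}.
\]
\end{thm}

\begin{rem}
For $g=J=1$ the theorem concerns a single prior and a connected support. The maximum over $i$ covers any data-driven choice among the $J$ priors, such as cross-validation or empirical Bayes. It also covers any mixture of them, whose posterior is a convex combination of the $J$ posteriors. A grid of $p^{d}$ hyperparameter values is therefore included as soon as $g\ge3d\log p$.
\end{rem}

\begin{thm}\label{thm:upper}
Let $\Pi$ be the partition prior of an $(m,\varepsilon)$-partition, let $2\le B\le p$, and put
\[
r=q\log(mB\log p)+(\varepsilon q+g)\log p.
\]
There is a constant $C$, depending only on $\kappa$, such that if $n\ge Cr$ then
\begin{equation}\label{eq:contract}
\sup_{\theta_0\in\Theta(q,g,B)}\E_0\Pi\big(\|\theta-\theta_0\|^2>Cr\mid y,X\big)\le C/p.
\end{equation}
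\end{thm}

\begin{rem}
The partition into singletons has $\varepsilon=1$ and gives a prior that ignores the graph, with rate $O(q\log p)$. Hence Theorem~\ref{thm:lower} is sharp in order when $m$ is a fixed power of $p$.
\end{rem}

\begin{cor}\label{cor}
Let $\cG_p$ be graphs on $p$ vertices with degrees at most a constant $\Delta$. Suppose that, as $p\to\infty$,
\[
g=o(q),\qquad q=p^{o(1)},\qquad \sqrt{\log p}\le B=p^{o(1)},\qquad q\log p\le n\le p.
\]
The following statements are equivalent.
\begin{enumerate}[label=(\alph*)]
\item There are Gaussian smoothing priors with $\|K\|\le p^{o(1)}$ whose posteriors contract on $\Theta(q,g,B)$ at a rate $o(q\log p)$.
\item For all $\delta,\phi>0$, the graph $\cG_p$ contains no $(p^\delta,\phi)$-expander once $p$ is large enough.
\end{enumerate}
\end{cor}

\subsection{Priors with Learned Structure}

The CKL prior has a random weight on every edge, so Theorem~\ref{thm:lower} does not apply to it. The next result shows that it nevertheless fails, on all supports of a given size.

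\begin{thm}\label{thm:ckl}
Let $\Pi$ be the CKL prior, with any constant mean and any $b_\omega>0$.
\begin{enumerate}[label=(\alph*)]
\item There are $c,c',p_0>0$, depending only on $\kappa$, for which the following holds on every graph with $p\ge p_0$. If $\nu\le\log p$, $a_\omega>0$, $|S|=q\le p^{1/10}$ and $\theta_0=\sqrt{c\log p}\,\one_S$, then
\begin{equation}\label{eq:miss}
\E_0\Pi\big(\|\theta-\theta_0\|^2\le\|\theta_0\|^2/8\mid y,X\big)\le2/p+p^{-c'q}.
\end{equation}
\item Let $\cG$ have degrees at most $\Delta$ and contain an $(m,\phi)$-expander $\cH$. There are $c,c',m_0>0$, depending only on $\phi$, $\Delta$ and $\kappa$, for which the following holds when $m\ge m_0$. Let $\nu\le m^{1/10}$, $a_\omega\ge1$, $S\subset V(\cH)$, $|S|=q\le m^{1/10}$ and $\theta_0=\sqrt{c\log m}\,\one_S$. If
\begin{equation}\label{eq:mass}
\Pi\big(\|\theta\|^2\le c\,q\log m\big)\ge m^{-cq},
\end{equation}
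then
\[
\E_0\Pi\big(|\theta_j|>1\text{ for at least half of the }j\in S\mid y,X\big)\le2/p+m^{-c'q}.
\]
\end{enumerate}
\end{thm}

Part (a) includes the values $\nu=1.2$, $a_\omega=4$ and $b_\omega=1$, which Chang et al.\ (2016) recommend for computing the mode. Part (b) shows that a much larger $\nu$ is no remedy on an expander, since half of the true variables are then shrunk to the noise level. Condition \eqref{eq:mass} is the usual prior mass condition for contraction at $\theta_0=0$. We have not been able to remove it from part (b).

For comparison, consider the ferromagnetic \emph{Ising prior}. It selects a set $T$ with probability proportional to $\exp\{-a|T|+2b\,e(T)\}$, where $a\in\mathbb R$, $b\ge0$ and $e(T)$ is the number of edges within $T$. The coefficients vanish off $T$, and on $T$ they are independent draws from a common symmetric slab.

\begin{pro}\label{pro:ising}
Suppose that $\cG$ is $\Delta$-regular and is itself a $(\sqrt p,\phi)$-expander. There are $c,c',p_0>0$, depending only on $\phi$, $\Delta$ and $\kappa$, such that \eqref{eq:miss} holds for every Ising prior whenever $p\ge p_0$, $|S|=q\le p^{1/10}$ and $\theta_0=\sqrt{c\log p}\,\one_S$. The parameters $a,b$ and the slab may depend on $n$, $p$ and $q$.
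\end{pro}

The cluster prior has no such limitation.

\begin{thm}\label{thm:cluster}
Let $\cG$ be any graph with degrees at most $\Delta$, where $\Delta\ge2$, and let $\Pi$ be the cluster prior. Let $2\le B\le p$ and
\[
r=q\log(\Delta B)+g\log p.
\]
There is a constant $C$, depending only on $\kappa$, such that \eqref{eq:contract} holds whenever $n\ge Cr$.
\end{thm}

\begin{rem}
Neither the partition prior nor the cluster prior depends on $q$, $g$ or $B$. If the graph is unrelated to the support, one may take $g=q$, and both priors retain the rate $O(q\log p)$. If the graph is informative, the required sample size falls together with the rate.
\end{rem}

\section{Examples}

Take $B=\log p$, $g=o(q)$, $q=p^{o(1)}$ and $q\log p\le n\le p$.

\emph{Lattices.} Let $\cG$ be a subgraph of $\mathbb Z^d$ with $d$ fixed. A randomly shifted grid of cubes of side $\lceil\log p\rceil$ is an $(m,\varepsilon)$-partition with $m=\lceil\log p\rceil^d$ and $\varepsilon\le1/\log p$. Theorem~\ref{thm:upper} gives a fixed covariance with rate $O(q\log\log p+g\log p)$.

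\emph{Trees and planar graphs.} A planar graph on $k$ vertices can be split into components of size at most $m$ by deleting $O(k/\sqrt m)$ vertices (Lipton and Tarjan, 1980). So planar graphs of bounded degree satisfy Corollary~\ref{cor}(b), and Gaussian smoothing can improve the rate.

\emph{Random graphs.} For fixed $\Delta\ge3$, a random $\Delta$-regular graph is a $(p/2,\phi)$-expander with probability tending to one, for some constant $\phi>0$ (Bollob\'as, 1988). Theorems~\ref{thm:lower} and~\ref{thm:ckl} and Proposition~\ref{pro:ising} all apply, and under their conditions they give errors of order at least $q\log p$. The cluster prior has rate $O(q\log\log p+g\log p)$ on the same graph. The signals in the lower bounds have a common height $\tau$ of order $\sqrt{\log p}$. Thresholding a posterior draw at $\tau/2$ misclassifies at most $4\|\theta-\theta_0\|^2/\tau^2$ variables, which is $o(q)$ under the cluster prior.

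Theorem~\ref{thm:lower} bounds only the degrees of the subgraph, so it also applies to networks with hubs. For example, an Erd\H{o}s--R\'enyi graph with any fixed mean degree above one contains, with probability tending to one, an expander of linear size and bounded degree (Krivelevich, 2018).

\section{Discussion}

Knowing that the support is connected is informative on every graph of bounded degree. In the setting of Corollary~\ref{cor}, a Gaussian field of log-shrinkage parameters can use this information to improve the rate exactly when the graph contains no expander of polynomial size. On an expander the correlations of the field are summable along a typical walk. Releasing the variables on that walk from shrinkage then costs as much, in order, as releasing scattered variables. Learning the edge weights removes the difficulty if the variance of a cluster does not decrease with its size.

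The results have several limits. They concern orders of magnitude, and they do not exclude gains by constant factors, such as may be seen in simulations. They say nothing about the posterior mode computed by the EM algorithm of Chang et al.\ (2016). We do not know whether the bound on $\|K\|$ can be removed. Priors that threshold a Gaussian field (Kang et al., 2018) are not of the form \eqref{eq:gs}. Finally, we have not studied the cost of computing either of the two proposed posteriors.

\section*{References}
\begin{small}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Arora, S., Barak, B. and Steurer, D. (2015) Subexponential algorithms for unique games and related problems. \emph{J. ACM}, 62(5).
\item Barik, A., Honorio, J. and Tawarmalani, M. (2017) Information theoretic limits for linear prediction with graph-structured sparsity. arXiv:1701.07895.
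\item Bhattacharya, A., Dunson, D. B., Pati, D. and Pillai, N. S. (2016) Sub-optimality of some continuous shrinkage priors. \emph{Stoch. Process. Appl.}, 126.
\item Bollob\'as, B. (1988) The isoperimetric number of random regular graphs. \emph{European J. Combin.}, 9.
\item Cao, X. and Lee, K. (2021) Joint Bayesian variable and DAG selection consistency for high-dimensional regression models with network-structured covariates. \emph{Statist. Sinica}, 31.
\item Castillo, I. (2008) Lower bounds for posterior rates with Gaussian process priors. \emph{Electron. J. Statist.}, 2.
\item Castillo, I., Schmidt-Hieber, J. and van der Vaart, A. (2015) Bayesian linear regression with sparse priors. \emph{Ann. Statist.}, 43.
\item Chang, C., Kundu, S. and Long, Q. (2016) Scalable Bayesian variable selection for structured high-dimensional data. arXiv:1604.07264.
\item Elek, G. (2021) Uniform local amenability implies Property A. \emph{Proc. Amer. Math. Soc.}, 149.
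\item Gao, C., van der Vaart, A. and Zhou, H. H. (2020) A general framework for Bayes structured linear models. \emph{Ann. Statist.}, 48.
\item Ghosal, S., Ghosh, J. K. and van der Vaart, A. (2000) Convergence rates of posterior distributions. \emph{Ann. Statist.}, 28.
\item Goel, S., Montenegro, R. and Tetali, P. (2006) Mixing time bounds via the spectral profile. \emph{Electron. J. Probab.}, 11.
\item Gross, L. (1975) Logarithmic Sobolev inequalities. \emph{Amer. J. Math.}, 97.
\item H\"aggstr\"om, O. (2001) Coloring percolation clusters at random. \emph{Stoch. Process. Appl.}, 96.
\item Hegde, C., Indyk, P. and Schmidt, L. (2015) A nearly-linear time framework for graph-structured sparsity. In \emph{Proc. ICML}.
\item Huang, J., Zhang, T. and Metaxas, D. (2011) Learning with structured sparsity. \emph{J. Mach. Learn. Res.}, 12.
\item Kang, J., Reich, B. J. and Staicu, A.-M. (2018) Scalar-on-image regression via the soft-thresholded Gaussian process. \emph{Biometrika}, 105.
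\item Kowal, D. R., Matteson, D. S. and Ruppert, D. (2019) Dynamic shrinkage processes. \emph{J. R. Statist. Soc. B}, 81.
\item Krivelevich, M. (2018) Finding and using expanders in locally sparse graphs. \emph{SIAM J. Discrete Math.}, 32.
\item Ledoux, M. (2001) \emph{The Concentration of Measure Phenomenon}. American Mathematical Society.
\item Lee, C. J., Luo, Z. T. and Sang, H. (2021) T-LoHo: a Bayesian regularization model for structured sparsity and smoothness on graphs. arXiv:2107.02510.
\item Li, F. and Zhang, N. R. (2010) Bayesian variable selection in structured high-dimensional covariate spaces with applications in genomics. \emph{J. Amer. Statist. Assoc.}, 105.
\item Linial, N., London, E. and Rabinovich, Y. (1995) The geometry of graphs and some of its algorithmic applications. \emph{Combinatorica}, 15.
\item Lipton, R. J. and Tarjan, R. E. (1980) Applications of a planar separator theorem. \emph{SIAM J. Comput.}, 9.
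\item Nandy, S. and Sen, S. (2023) Bayes optimal learning in high-dimensional linear regression with network side information. arXiv:2306.05679.
\item Romero, M., Wrochna, M. and \v{Z}ivn\'y, S. (2023) Pliability and approximating Max-CSPs. \emph{J. ACM}, 70(6).
\item \v{S}id\'ak, Z. (1967) Rectangular confidence regions for the means of multivariate normal distributions. \emph{J. Amer. Statist. Assoc.}, 62.
\item Stingo, F. C., Chen, Y. A., Tadesse, M. G. and Vannucci, M. (2011) Incorporating biological information into linear models: a Bayesian approach to the selection of pathways and genes. \emph{Ann. Appl. Statist.}, 5.
\item Talagrand, M. (1996) Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.}, 6.
\item Walker, S. (2004) New approaches to Bayesian consistency. \emph{Ann. Statist.}, 32.
\item Wu, A., Koyejo, O. and Pillow, J. (2019) Dependent relevance determination for smooth and structured sparse regression. \emph{J. Mach. Learn. Res.}, 20.
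\end{list}
\end{small}

\section*{Appendix}

We use the following standard facts.
\begin{enumerate}[label=(F\arabic*)]
\item Let $z$ have density proportional to $\exp\{-\|z\|^2/2-F(z)\}$ with $F$ smooth and convex. Every $1$-Lipschitz function $h$ satisfies $\mathrm{Var}\,h(z)\le1$ and $P\{h(z)-\E h(z)\ge x\}\le e^{-x^2/2}$ for $x\ge0$ (Ledoux, 2001). Also, $z$ can be coupled with a standard normal vector $z^0$ so that $\E\|z-z^0\|^2\le\E\|\nabla F(z)\|^2$. This last bound combines the inequalities of Gross (1975) and Talagrand (1996).
\item A centered Gaussian vector $\zeta$ satisfies $P(|\zeta_j|\le x_j\ \forall j)\ge\prod_jP(|\zeta_j|\le x_j)$ (\v{S}id\'ak, 1967). If $z$ is standard normal and $\cB=-\cB$, then $P(z-v\in\cB)\ge e^{-\|v\|^2/2}P(z\in\cB)$.
\item By Chernoff's bound, $P(\chi^2_k>x)\le2^{k/2}e^{-x/4}$, $P(\chi_n^2>9n)\le e^{-2n}$ and $P(\chi_n^2<n/9)\le e^{-n/2}$.
\item In a graph with degrees at most $\Delta$, let $h\ge0$ be such that every level set $T=\{h>x\}$, $x\ge0$, has $|\partial T|\ge\phi|T|$. Then $\sum_{j\sim k}(h_j-h_k)^2\ge\phi^2\|h\|^2/(2\Delta)$. This is Cheeger's inequality. It follows from $\phi\|h\|^2\le\sum_{j\sim k}|h_j^2-h_k^2|$ and the Cauchy--Schwarz inequality.
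\item Say that $T$ is \emph{rooted at} $U$ if $T\supset U$ and every component of $T$ meets $U$. If the degrees are at most $\Delta$, at most $2^{\Delta k}$ sets of size $k$ are rooted at $U$. Indeed, such a set is determined by exploring it from $U$ and recording which neighbors of each explored vertex belong to it.
\end{enumerate}

Throughout, $t=9\kappa$, $A=X/\sqrt n$ and $\xi=\epsilon/\sigma$, so that $y/\sigma=A\theta_0+\xi$. The likelihood ratio against the truth is
\[
\cL(\theta)=\exp\{\xi'A(\theta-\theta_0)-\|A(\theta-\theta_0)\|^2/2\},
\]
and $\E_0\cL(\theta)=1$. For fixed $v$, the variable $\|Av\|^2$ has the law of $(v'\Sigma v)\chi_n^2/n$. We put $u_j=\frac12\log n-\alpha_j$, so that $\theta_j=e^{u_j}W_j$, and we write $-M_j$ for the prior mean of $u_j$. In the lower bounds, inequalities are asserted for $m\ge m_0$ or $p\ge p_0$.

\subsection*{Proof of Proposition \ref{pro:partition}}

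Every nonempty subgraph has a nonempty set $T$ with $|T|\le m$ and fewer than $\phi|T|$ boundary edges. Removing such sets one after another, we can partition any subgraph on $k$ vertices into parts of size at most $m$ while cutting at most $\phi k$ edges.

By the minimax theorem, it suffices to show that for all positive edge weights $w_e$ with sum one, some partition into parts of size at most $m$ cuts weight at most $\varepsilon$. Isolated vertices can be ignored. Let $w_j=\max_{e\ni j}w_e$, so that $\sum_jw_j\le2$. Call $e=\{j,k\}$ light if $w_e<\max(w_j,w_k)/L$. The light edges have total weight at most $2\Delta/L$. Every other edge satisfies $|\log w_j-\log w_k|\le\log L$.

Divide the real line into intervals of length $L$ with a uniformly random offset, and group the vertices by the interval containing $\log w_j$. An edge that is not light joins two groups with probability at most $(\log L)/L$. Fix an offset for which such edges have total weight at most $(\log L)/L$.

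Partition each group as in the first paragraph. In a group of $k$ vertices this cuts at most $\phi k$ edges, each of weight at most $e^L$ times the smallest $w_j$ in the group. Over all groups, these edges have weight at most $2\phi e^L=2\sqrt\phi$. The three contributions add up to $\varepsilon$. \qed

\subsection*{Proof of Theorem \ref{thm:lower}}

For a prior $\Pi$, define the tilted prior $Q$ by
\[
dQ=Z^{-1}e^{-t\|\theta\|^2/2}\,d\Pi,\qquad Z=\int e^{-t\|\theta\|^2/2}\,d\Pi.
\]
We regard $\Pi$ and $Q$ as joint laws of $\theta$ and any latent variables. The first lemma reduces the problem to one about $Q$.

\begin{lem}\label{lem:tilt}
Let $\rho=\|\theta_0\|^2$. There is an event $\cE$, with $P(\cE^c)\le2/p+e^{-\rho}$, such that for every set $\cB$ and every prior that is invariant under sign changes of the coordinates,
\[
\E_0\{\Pi(\cB\mid y,X)1_\cE\}\le e^{2t\rho}\,\Pi(\cB)/Z.
\]
If $\|\theta\|^2\le4\rho$ on $\cB$, the right side is at most $e^{4t\rho}Q(\cB)$.
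\end{lem}

\begin{proof}
Let $\cE$ be the event that all columns of $A$ satisfy $\|A_j\|^2\le t$, that $\|A\theta_0\|^2\le t\rho$, and that $\xi'A\theta_0\le t\rho$. The probability bound follows from (F3), $n\ge\log p$ and the Gaussian tail bound. On $\cE$, the average of $\log\cL(\theta)$ over all sign changes of $\theta$ is
\[
-\xi'A\theta_0-\tfrac12\|A\theta_0\|^2-\tfrac12\sum_j\theta_j^2\|A_j\|^2\ge-2t\rho-\tfrac t2\|\theta\|^2.
\]
Jensen's inequality gives $\int\cL\,d\Pi\ge e^{-2t\rho}Z$. Since $\E_0\int_\cB\cL\,d\Pi=\Pi(\cB)$, the first claim follows. The second is immediate from the definition of $Q$.
\end{proof}

Define
\[
\psi(x)=-\log\E\exp(-te^{2x}W^2/2),\qquad\Psi(u)=\sum_j\psi(u_j),\qquad N(u)=\sum_j\psi'(u_j).
\]
The function $N$ is a smooth count of the coordinates that are not strongly shrunk.

\begin{lem}\label{lem:psi}
We have $0<\psi'\le1$ and $0\le\psi''\le2\psi'$. Consequently $\psi'\le2\psi$, $\psi'(x)\ge\psi'(0)e^{2\min(x,0)}$, and $\sqrt N$ is $1$-Lipschitz.
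\end{lem}

\begin{proof}
Up to a reflection, $e^{-\psi}$ is the convolution of $v\mapsto\exp(-te^{2v}/2)$ with the density of $\log|W|$. Both are log-concave, so $\psi$ is convex.

Let $\langle\cdot\rangle$ denote expectation when the law of $\vartheta=e^xW$ is reweighted by $e^{-t\vartheta^2/2}$. Differentiation gives
\[
\psi'=t\langle\vartheta^2\rangle,\qquad\psi''=2\psi'-t^2\big(\langle\vartheta^4\rangle-\langle\vartheta^2\rangle^2\big)\le2\psi'.
\]
The reweighted density is the $\cN(0,1/t)$ density times a nonincreasing function of $|\vartheta|$, so $\psi'\le1$. The first two consequences follow by integrating $0\le\psi''\le2\psi'$ and using $\psi(-\infty)=\psi'(-\infty)=0$. Finally, $\|\nabla\sqrt N\|^2=\sum_j\psi''(u_j)^2/(4N)\le1$.
\end{proof}

For a Gaussian smoothing prior, write $u=-M+K^{1/2}z$. Under $Q$, the density of $z$ is proportional to $\exp\{-\|z\|^2/2-\Psi(u)\}$, so (F1) applies. Given $u$, the $\theta_j$ remain independent under $Q$. The next lemma shows that if $Q$ gives appreciable mass to a ball around zero, then the prior is sparse and the tilt moves few coordinates.

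\begin{lem}\label{lem:sparse}
Let $\Pi$ be a Gaussian smoothing prior, let $\Lambda\ge\max(1,\|K\|)$ and let $R\ge1$. If $Q(t\|\theta\|^2\le R)\ge e^{-R}$, then
\[
\E_\Pi N\le104\Lambda^3R,\qquad\|\E_Qu+M\|^2\le26\Lambda^3R.
\]
\end{lem}

\begin{proof}
By Markov's inequality and the convexity of $\psi$,
\[
Q(t\|\theta\|^2\le R\mid u)\le e^{R/2}\prod_j\exp\{\psi(u_j)-\psi(u_j+\tfrac12\log2)\}\le e^{R/2-N(u)/3}.
\]
Hence $Q(N\le9R)\ge e^{-R}-e^{-5R/2}\ge e^{-2R}$. As a function of $z$, $\sqrt N$ is $\sqrt\Lambda$-Lipschitz. By (F1), $\E_Q\sqrt N\le3\sqrt R+2\sqrt{\Lambda R}$ and $\mathrm{Var}_Q\sqrt N\le\Lambda$. Therefore $\E_QN\le26\Lambda R$.

The gradient of $\Psi$ with respect to $z$ has squared norm at most $\Lambda\sum_j\psi'(u_j)^2\le\Lambda N$. By (F1), we can couple $u\sim Q$ and $u^0\sim\Pi$ so that
\[
\E\|u-u^0\|^2\le\Lambda^2\E_QN\le26\Lambda^3R.
\]
This gives the second claim. The first follows from $N(u^0)\le2N(u)+2\|u-u^0\|^2$.
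\end{proof}

Let $\mathcal O_T$ be the event that $|\theta_j|>1$ for at least half of the $j\in T$.

\begin{lem}\label{lem:on}
Let $\mathbb P$ be a prior of the form $\theta_j=e^{u_j}W_j$, with $u$ independent of the $W_j$, or the tilted version of such a prior. Let $T$ be nonempty, with $M_j\ge\frac19\log m$ for $j\in T$. Suppose that for some $c_0>0$,
\[
\mathbb P(u_j>-M_j/4\text{ for all }j\in U)\le m^{-c_0|T|}\quad\text{whenever }U\subset T,\ |U|\ge|T|/4.
\]
Then $\mathbb P(\mathcal O_T)\le m^{-c_0'|T|}$ for large $m$, where $c_0'>0$ depends only on $c_0$ and the law of $W$.
\end{lem}

\begin{proof}
A log-concave law has exponential tails, and the tilt can only reduce the conditional probability that $|\theta_j|>1$. So if $j\in T$ and $u_j\le-M_j/4$, then
\[
\mathbb P(|\theta_j|>1\mid u)\le P(|W|>m^{1/36})\le m^{-c_W}
\]
for a constant $c_W>0$. On $\mathcal O_T$ there is a set $U\subset T$ with $|U|\ge|T|/4$ of one of two kinds. Either $u_j>-M_j/4$ throughout $U$, or $u_j\le-M_j/4$ and $|\theta_j|>1$ throughout $U$. Hence $\mathbb P(\mathcal O_T)\le2^{|T|}(m^{-c_0|T|}+m^{-c_W|T|/4})$.
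\end{proof}

The last lemma is where expansion enters. It finds connected sets on which the field has bounded total correlation per vertex.

\begin{lem}\label{lem:walk}
Let $\cH$ be an $(m,\phi)$-expander with degrees at most $\Delta$, and let $q\le m^{1/10}$ and $J\le(3/2)^g$. For $i\le J$, let $\Gamma^{(i)}$ be a positive semidefinite matrix indexed by $V(\cH)$, with diagonal entries at most $1$ and norm at most $m^{1/10}$, and let $D_i$ be a set of at most $m^{7/10}$ vertices. For large $m$ there are a set $S\subset V(\cH)$, with at most $q$ vertices and at most $g$ components, and sets $T_i\subset S\setminus D_i$ such that
\[
|T_i|\ge q/C_1,\qquad\sum_{j,k\in T_i}|\Gamma^{(i)}_{jk}|\le C_1q,\qquad i\le J.
\]
The constant $C_1$ depends only on $\phi$ and $\Delta$.
\end{lem}

\begin{proof}
Let $L_\cH$ be the Laplacian of $\cH$. The matrix $\mathsf P=I-L_\cH/(2\Delta)$ is symmetric, stochastic and positive semidefinite. Put $\gamma=\phi^2/(8\Delta^2)\le1/8$.

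We first bound the return probabilities, by the truncation argument of Goel et al.\ (2006). Let $f$ be a probability vector with $\|f\|^2\ge4/m$, and put $h=(f-\|f\|^2/4)_+$. Then $h$ has at most $m$ nonzero entries and $\|h\|^2\ge\|f\|^2/2$. By (F4),
\[
\|\mathsf Pf\|^2\le f'\mathsf Pf\le\|f\|^2-\frac{h'L_\cH h}{2\Delta}\le(1-\gamma)\|f\|^2.
\]
Since $\mathsf P$ is a contraction, it follows that $(\mathsf P^{2k_0})_{jj}\le4/m$ for all $j$, where $k_0=\lceil\gamma^{-1}\log m\rceil$.

Next let $Y_0,Y_1,\dots$ be the chain with transition matrix $\mathsf P$ and a uniform start. Let $\Gamma$ be one of the $\Gamma^{(i)}$ or the identity. Its entrywise square $\Gamma\circ\Gamma$ is positive semidefinite. The row sums of $\Gamma\circ\Gamma$ equal $(\Gamma^2)_{jj}\le m^{1/10}$, so its norm is at most $m^{1/10}$. Diagonalizing $\mathsf P$ gives
\[
d_k:=\E\,\Gamma(Y_0,Y_k)^2=\frac{\tr\{(\Gamma\circ\Gamma)\mathsf P^k\}}{|V(\cH)|}=\int_0^1x^k\,d\lambda(x)
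\]
for a positive measure $\lambda$ of mass at most one. We have $d_{2k_0}\le4m^{-9/10}\le m^{-4/5}$. The sequence $d_k$ is nonincreasing, and H\"older's inequality gives $d_k\le d_{2k_0}^{\,k/(2k_0)}$ for $k\le2k_0$. Therefore
\[
\E|\Gamma(Y_0,Y_k)|\le\sqrt{d_k}\le e^{-\gamma k/10}+m^{-2/5}.
\]
With $\ell=\lfloor q/g\rfloor$, it follows that
\begin{equation}\label{eq:within}
\E\sum_{0\le a,b<\ell}|\Gamma(Y_a,Y_b)|\le22\ell/\gamma.
\end{equation}
Moreover, for any fixed vertex $j$,
\begin{equation}\label{eq:between}
\E|\Gamma(j,Y_a)|\le\{(\Gamma^2)_{jj}/|V(\cH)|\}^{1/2}\le m^{-9/20}.
\end{equation}

Now run $g$ independent walks with $\ell$ visits each, and let $S$ be the set of visited vertices. Fix $i$ and put $\Xi_{jk}=|\Gamma^{(i)}_{jk}|+1(j=k)$. Call a walk good for $i$ if three conditions hold:
\begin{itemize}
\item it avoids $D_i$;
\item the sum of $\Xi$ over ordered pairs of its own visits is at most $1000\ell/\gamma$;
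\item the sum of $\Xi$ between its visits and those of all earlier walks is at most $1$.
\end{itemize}
By \eqref{eq:within}, \eqref{eq:between} and Markov's inequality, the conditional probability that a walk is not good, given the earlier walks, is at most $m^{-1/5}+0.044+2m^{-1/4}\le1/10$. So at least half of the walks fail to be good with probability at most $(2/\sqrt{10})^g$. Since $J(2/\sqrt{10})^g<1$, there is an outcome in which more than half of the walks are good for each $i$.

Fix this outcome, and let $T_i$ be the set of vertices on the walks that are good for $i$. These walks make at least $g\ell/2\ge q/4$ visits. The sum of $\Xi$ over all ordered pairs of these visits is at most $C_0q$, where $C_0=1000/\gamma+2$. This bounds the sum of $|\Gamma^{(i)}_{jk}|$ over $T_i$, and also the sum of the squared numbers of visits to the vertices of $T_i$. The Cauchy--Schwarz inequality gives $|T_i|\ge(q/4)^2/(C_0q)$. Take $C_1=16C_0$.
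\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Put $R=q\log m$. Call $\Pi_i$ sparse if $Q_i(t\|\theta\|^2\le R)\ge e^{-R}$. For a sparse prior, suppressing the index $i$, let
\[
D=\{j:\ \E_\Pi\psi'(u_j)>m^{-1/4}\ \text{ or }\ |\E_Qu_j+M_j|>1\}.
\]
Lemma~\ref{lem:sparse} with $\Lambda=m^{1/10}$ gives $|D|\le130\Lambda^3Rm^{1/4}\le m^{7/10}$. For the other priors let $D$ be empty. For every prior, put $s_j=\max(1,\sqrt{K_{jj}})$ and $\Gamma_{jk}=K_{jk}/(s_js_k)$ for $j,k$ in the expander. These matrices and sets satisfy the hypotheses of Lemma~\ref{lem:walk}, which provides $S$ and $T_1,\dots,T_J$.

Fix a sparse prior and $j\notin D$. Since $\psi'$ is nondecreasing,
\[
\tfrac12\psi'(-M_j)\le m^{-1/4},\qquad\psi'(0)\,\Pi(u_j\ge0)\le m^{-1/4}.
\]
The first inequality and Lemma~\ref{lem:psi} give $M_j\ge\frac19\log m$. The second gives $M_j\ge\frac12\sqrt{K_{jj}\log m}$, because a standard normal variable exceeds $\frac12\sqrt{\log m}$ with probability $m^{-1/8+o(1)}$. Together they give $M_j\ge\frac12s_j\sqrt{\log m}$. Thus $u_j>-M_j/4$ implies
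\[
(u_j-\E_Qu_j)/s_j\ge(3M_j/4-1)/s_j\ge\tfrac14\sqrt{\log m}.
\]
For $U\subset T_i$, the linear function $\sum_{j\in U}u_j/s_j$ of $z$ has squared Lipschitz constant $\sum_{j,k\in U}\Gamma_{jk}\le C_1q$. By (F1),
\[
Q_i(u_j>-M_j/4\text{ for all }j\in U)\le\exp\Big(-\frac{|U|^2\log m}{32C_1q}\Big).
\]
Since $|T_i|\ge q/C_1$, Lemma~\ref{lem:on} yields $Q_i(\mathcal O_{T_i})\le m^{-c_2q}$ for a constant $c_2\in(0,1]$.

Set $\theta_0=\tau\one_S$ with $\tau^2=c_2\log m/(8t)$, and let
\[
\cB=\{\|\theta-\theta_0\|^2\le\tau^2q/(8C_1)\}.
\]
Then $\theta_0\in\Theta(q,g,\sqrt{\log m})$ and $\tau^2q/C_1\le\rho\le\tau^2q$. On $\cB$ we have $t\|\theta\|^2\le4t\rho\le R$. Also, at most $q/(2C_1)$ coordinates in $S$ satisfy $|\theta_j|\le\tau/2$, and $\tau\ge2$, so $\cB\subset\mathcal O_{T_i}$ for every $i$. Hence $Q_i(\cB)\le m^{-c_2q}$ for the sparse priors, and $Q_i(\cB)\le e^{-R}\le m^{-c_2q}$ for the others. By Lemma~\ref{lem:tilt},
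\[
\E_0\max_i\Pi_i(\cB\mid y,X)\le2/p+e^{-\rho}+(3/2)^qm^{-c_2q/2}.
\]
This proves the theorem for a small enough $c$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:upper}}

\begin{lem}\label{lem:contract}
Let $\theta_0$ vanish off $S$, with $\|\theta_0\|_\infty\le p$, and let $r\ge|S|+\log p$. Suppose that
\begin{enumerate}[label=(\roman*)]
\item $\Pi(\|\theta-\theta_0\|^2\le r)\ge e^{-r}$;
\item under the prior there is a random set $\cA\supset\{j:|\theta_j|>1/p\}$ for which the numbers $\pi(T)=\Pi(\cA=T,\ \|\theta\|_\infty\le p^2)$ satisfy $\sum_T\pi(T)^{1/2}e^{|T|}\le2$.
\end{enumerate}
There is $C=C(\kappa)$ such that if $n\ge Cr$, then $\E_0\Pi(\|\theta-\theta_0\|^2>Cr\mid y,X)\le Ce^{-r}$.
\end{lem}

\begin{proof}
Let $\bar\Pi$ be the prior conditioned on the ball in (i), and let $G=\int\|A(\theta-\theta_0)\|^2d\bar\Pi$. By Jensen's inequality, $\E\exp\{nG/(4\kappa r)\}\le2^{n/2}$, so $P(G>tr)\le e^{-n}$. Given $A$, the variable $\int\xi'A(\theta-\theta_0)\,d\bar\Pi$ is centered Gaussian with variance at most $G$. Another use of Jensen's inequality shows that
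\begin{equation}\label{eq:evidence}
\int\cL\,d\Pi\ge e^{-r-3tr/2}\ge e^{-2tr}
\end{equation}
except with probability at most $2e^{-r}$.

Put $R=3tr$ and $\cT=\{T:\pi(T)^{1/2}e^{-|T|}\ge e^{-R}\}$. Every $T\in\cT$ has $|T|\le R$. By (ii), $|\cT|\le2e^R$ and $\sum_{T\notin\cT}\pi(T)\le2e^{-R}$.

Let $v=y/\sigma-A\theta_0$, and let $H_T$ be the projection onto the columns of $A$ indexed by $T\cup S$. Consider the test that rejects if $\|v\|^2>9n$, or if $\|H_Tv\|^2>18R$ for some $T\in\cT$. Each $H_T$ has rank at most $2R$, so $P(\|H_T\xi\|^2>18R)\le e^{-3R}$ by (F3). The level of the test is therefore at most $e^{-2n}+2e^{-2R}$.

Under $\theta=\theta_0+\delta$ we have $v=A\delta+\xi$. By (F3), each of the following two statements fails with probability at most $4e^{-R}$ when $C$ is large enough.
\begin{itemize}
\item If $\|\theta\|_\infty>p^2$, then $\|v\|\ge p^2/(2\sqrt t)-3\sqrt n>3\sqrt n$. Here we use $p\ge n\ge C$.
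\item Suppose that $\|\delta\|^2>Cr$ and that $|\theta_j|\le1/p$ off some $T\in\cT$. Write $\delta=\delta_1+\delta_2$, where $\delta_1$ is the restriction of $\delta$ to $T\cup S$, so that $\|\delta_2\|\le1$. Then
\[
\|H_Tv\|\ge\|A\delta_1\|-\|A\delta_2\|-\|H_T\xi\|\ge\frac{\sqrt{Cr}-1}{\sqrt t}-\sqrt t-\sqrt{18R}>\sqrt{18R}.
\]
\end{itemize}
All remaining $\theta$ with $\|\delta\|^2>Cr$ have total prior mass at most $2e^{-R}$. Thus the expectation of $1(\text{accept})\int_{\|\delta\|^2>Cr}\cL\,d\Pi$ is at most $6e^{-R}$. Dividing by the bound \eqref{eq:evidence} and adding the error probabilities proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We verify the conditions of Lemma~\ref{lem:contract} with $r$ multiplied by a constant. Put $a_p=\sqrt{\log p}$ and $a_m=\sqrt{\log m}$. Under \eqref{eq:partition},
\[
\log|\theta_j|=s(-8a_p+\zeta_j+\eta_j)+\log|W_j|,
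\]
where $\zeta\sim\cN(0,\Gamma)$ and $\eta\sim\cN(0,I)$ are independent. We will use that $\E|W|^x\le1$ for $0\le x\le1$.

\emph{Condition (ii).} Let $\cA=\{j:|\theta_j|>1/p\}$. Given $T$, scan its elements in order, and place $j$ in a subset $T_0$ if $\sum_k\Gamma_{jk}\le1$, the sum being over the elements already placed there. Then $\one_{T_0}'\Gamma\one_{T_0}\le3|T_0|$. Moreover $T\setminus T_0$ lies in the set $\{j:\sum_{k\in T_0}\Gamma_{jk}>1\}$, which is determined by $T_0$ and has at most $m|T_0|$ elements.

The variable $\sum_{j\in T_0}(\zeta_j+\eta_j)$ has variance at most $4|T_0|$. Markov's inequality applied to $\prod_{j\in T_0}|\theta_j|^{2a_p/s}$ therefore gives
\[
\Pi(T_0\subset\cA)\le\big(p\cdot p^{-16}\cdot p^{8}\big)^{|T_0|}=p^{-7|T_0|}.
\]
Given everything except $\eta_j$, the probability that $1/p<|\theta_j|\le p^2$ is at most $3\log p/(s\sqrt{2\pi})\le(em)^{-2}$. Hence $\pi(T)\le p^{-7|T_0|}(em)^{-2|T\setminus T_0|}$, and
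\[
\sum_T\pi(T)^{1/2}e^{|T|}\le\sum_{T_0}(ep^{-7/2})^{|T_0|}(1+1/m)^{m|T_0|}\le(1+e^2p^{-7/2})^p\le2.
\]

\emph{Condition (i).} Let $\theta_0$ vanish off a set $S$ with at most $q$ vertices and $g$ components. Let $f_j$ be the probability that the part containing $j$ meets $S$. Then $f=1$ on $S$ and $\sum_jf_j\le mq$. So the set $\bar S=\{j:f_j>1/2\}$ contains $S$ and has at most $2mq$ elements.

Represent $\zeta_j=\sum_\cP P(\cP)^{1/2}z_{\cP,\cP(j)}$. Here the sum is over the possible partitions, $\cP(j)$ is the part containing $j$, and the $z$'s are independent standard normal. Adding $P(\cP)^{1/2}$ to each variable whose part meets $S$ adds $f$ to $\zeta$. The squared length of this shift is the expected number of parts that meet $S$. Considering a spanning forest of $S$ shows that this is at most $g+\varepsilon q$.

Put $b_j=a_m$ on $\bar S$ and $b_j=a_p$ elsewhere. Then
\[
\prod_j(1-e^{-b_j^2})\ge(1-1/m)^{2mq}(1-1/p)^p\ge4^{-2q-1}.
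\]
By (F2), the event that $|\zeta_j-8(a_p-a_m)f_j|\le2b_j$ for all $j$ has probability at least $p^{-32(g+\varepsilon q)}4^{-2q-1}$. On this event $\zeta_j-8a_p\le-2b_j$ for all $j$, and $\zeta_j-8a_p\ge-10a_m$ for $j\in S$. Condition on such a $\zeta$, so that the coordinates become independent.

For $j\notin S$, Markov's inequality applied to $|\theta_j|^{2b_j/s}$ gives
\[
\Pi(|\theta_j|>1/p\mid\zeta)\le\exp(2b_j\log p/s-2b_j^2)\le e^{-b_j^2}.
\]
So all these coordinates are at most $1/p$ in absolute value with probability at least $4^{-2q-1}$.

For $j\in S$, the event $2B\le e^{u_j}\le2eB$ requires $\eta_j$ to lie in an interval of length $1/s$ inside $[0,1+10a_m]$. This has probability at least $m^{-C}/\log p$ for an absolute constant $C$. Given this event, the Laplace density of $\theta_j$ is at least $1/(4e^2B)$ on $[\theta_{0j}-1,\theta_{0j}+1]$.

Multiplying these bounds shows that $-\log\Pi(\|\theta-\theta_0\|^2\le q+1)$ is at most an absolute constant times $r$.
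\end{proof}

\subsection*{Proof of Corollary \ref{cor}}

Suppose that (b) fails. Along a subsequence, Theorem~\ref{thm:lower} applies with $m=p^\delta$ and $J=1$, since $q$ and $\|K\|$ are eventually at most $m^{1/10}$. It rules out every rate $o(q\log p)$, so (a) fails.

Suppose that (b) holds. A diagonal argument gives $\delta_p\to0$ and $\phi_p\to0$ such that $\cG_p$ contains no $(m,\phi_p)$-expander for $m=\max(2,p^{\delta_p})$ and large $p$. Proposition~\ref{pro:partition} gives an $(m,\varepsilon)$-partition with $\varepsilon\to0$. Its partition prior has $\|K\|\le(m+1)s^2=p^{o(1)}$, and the rate in Theorem~\ref{thm:upper} is $r=o(q\log p)$. In particular $n\ge Cr$ for large $p$, so (a) holds. \qed

\subsection*{Proof of Theorem \ref{thm:ckl}}

Here all the $M_j$ equal one number $M$. Given $\omega$, the prior is a Gaussian smoothing prior with $K=\nu\Omega^{-1}$ and $\|K\|\le\nu$. The entries of $K$ are nonnegative, because $\Omega$ is strictly diagonally dominant with nonpositive off-diagonal entries.

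\begin{proof}[Proof of part (a)]
Let $\cB=\{\|\theta-\theta_0\|^2\le\rho/8\}$ and $R=q\log p$. If $4tc\le1$, then $\cB\subset\mathcal O_S\cap\{t\|\theta\|^2\le R\}$. The measure $Q$ is a mixture of the tilted conditional priors $Q_\omega$, so it suffices to bound each $Q_\omega(\cB)$.

If $Q_\omega(\cB)\ge e^{-R}$, then Lemma~\ref{lem:sparse} with $\Lambda=\log p$ gives $p\psi'(-M)/2\le104R\log^3p$. Hence $M\ge\frac19\log p$. Integration by parts shows that $\E_{Q_\omega}u=-M\one-K\,\E_{Q_\omega}\nabla\Psi$, and each coordinate of this vector is at most $-M$. By (F1),
\[
Q_\omega(u_j>-M/4\text{ for all }j\in U)\le\exp\{-9M^2|U|/(32\nu)\}\le p^{-|U|/288}.
\]
Lemma~\ref{lem:on} now applies with $m=p$. Whether or not $Q_\omega(\cB)\ge e^{-R}$, we obtain $Q_\omega(\cB)\le p^{-c_2q}$, where $c_2\in(0,1]$ does not depend on $\omega$ or $c$. Take $c=c_2/(8t)$ and apply Lemma~\ref{lem:tilt}.
\end{proof}

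\begin{proof}[Proof of part (b)]
Let $R=q\log m$ and suppose that $tc\le1$. Condition \eqref{eq:mass} gives $Z\ge e^{-t\rho}\ge e^{-R}$. We will show that $M\ge\frac19\log m$ and that
\begin{equation}\label{eq:goal}
\Pi(u_j>-M/4\text{ for all }j\in U)\le m^{-c_0|U|}\qquad\text{for all }U\subset S,
\end{equation}
where $c_0>0$ does not depend on $c$. Lemma~\ref{lem:on} then gives $\Pi(\mathcal O_S)\le m^{-c_2q}$ with $c_2\in(0,1]$. Lemma~\ref{lem:tilt} bounds $\E_0\Pi(\mathcal O_S\mid y,X)$ by $2/p+e^{-\rho}+e^{3t\rho}m^{-c_2q}$, and the choice $c=c_2/(6t)$ finishes the proof.

\emph{Step 1: a consequence of the prior mass condition.} Since $\Psi\ge N/2$, we have $e^{-R}\le Z\le\E_\Pi e^{-N/2}$, and so $\Pi(N\le4R)\ge e^{-R}-e^{-2R}$. Put $\bar N(\omega)=\E_\Pi(N\mid\omega)$. If $\bar N(\omega)>p^{1/4}$, then (F1) shows that $\E_\Pi(\sqrt N\mid\omega)\ge(p^{1/4}-\nu)^{1/2}\ge2\sqrt R+p^{1/8}/2$. It follows that
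\[
\Pi(N\le4R\mid\omega)\le\exp\{-p^{1/4}/(8\nu)\}\le e^{-2R}.
\]
Therefore
\begin{equation}\label{eq:barN}
\Pi\{\bar N(\omega)\le p^{1/4}\}\ge e^{-R}-2e^{-2R}\ge e^{-2R}.
\end{equation}
Since always $\bar N(\omega)\ge p\psi'(-M)/2$, we get $M\ge\frac19\log m$.

If $M^2/\nu\ge\frac18\log m$, then \eqref{eq:goal} follows from $\|K\|\le\nu$, as in part (a). So assume that $M^2/\nu<\frac18\log m$, and put $w=\nu\log m/(8\Delta M^2)$.

\emph{Step 2: small weights are rare.} The determinant $|\Omega|$ is an increasing affine function of each $\omega_e$. By \eqref{eq:omega}, the conditional density of $\omega_e$ given the other weights is proportional to
\[
\omega_e^{a_\omega-1}e^{-b_\omega\omega_e}(1+x\omega_e)^{-1/2}
\]
for some $x>0$. Comparing likelihood ratios, this law lies stochastically between the gamma laws with rate $b_\omega$ and shapes $a_\omega-\frac12$ and $a_\omega$. Let $\pi_w$ be the probability that the gamma variable with shape $a_\omega$ is at most $w$. That variable is the sum of two independent variables with shape $a_\omega/2$, and $a_\omega/2\le a_\omega-\frac12$. Hence, conditionally on all the other weights,
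\begin{equation}\label{eq:sandwich}
\Pi(\omega_e\le w\mid\cdots)\ge\pi_w,\qquad\Pi(\omega_e\le w/2\mid\cdots)\le\pi_w^{1/2}.
\end{equation}

If all weights at a vertex $j$ are at most $w$, then $K_{jj}\ge\nu/\Omega_{jj}\ge4M^2/\log m$. Such a vertex contributes at least $\psi'(0)\Pi(u_j\ge0\mid\omega)\ge m^{-1/4}\ge p^{-1/4}$ to $\bar N(\omega)$.

Suppose that $\pi_w^\Delta\ge m^{-1/4}$. Choose $\lceil p/(\Delta+1)\rceil$ pairwise nonadjacent vertices. By \eqref{eq:sandwich}, the number of them at which all weights are at most $w$ dominates a binomial variable with success probability $p^{-1/4}$. The event in \eqref{eq:barN} requires this number to be at most $\sqrt p$. By Chernoff's bound, that has probability at most $\exp\{-p^{3/4}/(8\Delta+8)\}<e^{-2R}$, a contradiction. Thus $\pi_w\le m^{-1/(4\Delta)}$.

Call an edge weak if $\omega_e\le w/2$. By \eqref{eq:sandwich}, any $k$ given edges are all weak with probability at most $m^{-k/(8\Delta)}$.

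\emph{Step 3: the cost of raising the field on $U$.} Let $U\subset S$ be nonempty. Let $\mathcal F$ be the event that every set $T$ rooted at $U$ in $\cH$, with $|T|\le m$, has at least $\phi|T|/2$ edges in $\partial_\cH T$ that are not weak. By (F5) and Step 2,
\[
\Pi(\mathcal F^c)\le\sum_{k\ge|U|}\big(4^\Delta m^{-\phi/(16\Delta)}\big)^k\le m^{-\phi|U|/(32\Delta)}.
\]
For $\omega\in\mathcal F$, let $f$ minimize
\[
\mathcal D(f)=\sum_{j\in V(\cH)}f_j^2+\sum_{\{j,k\}\in E(\cH)}\omega_{jk}(f_j-f_k)^2
\]
subject to $f\ge1$ on $U$. Truncation shows that $0\le f\le1$. For $0\le x<1$, the set $\{f>x\}$ is rooted at $U$, since lowering $f$ to $x$ on a component that misses $U$ would decrease $\mathcal D$.

If $\{f>1/2\}$ has more than $m$ elements, then $\mathcal D(f)\ge m/4\ge w|U|$. Otherwise apply (F4) to $(f-1/2)_+$ in the graph formed by the edges of $\cH$ that are not weak. In both cases
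\[
\mathcal D(f)\ge c_3w|U|,\qquad c_3=\min\{1,\phi^2/(64\Delta)\}.
\]
Every $v\in\mathbb R^p$ satisfies $v'\Omega v\ge\mathcal D(v|_\cH)$. Hence $v'K^{-1}v\ge(3M/4)^2c_3w|U|/\nu$ on the convex set $\{v\ge3M/4\text{ on }U\}$. A convex set at distance $d$ from the origin has standard Gaussian measure at most $e^{-d^2/2}$. Applying this to $v=u+M\one$ and using $M^2w/\nu=\log m/(8\Delta)$, we find that for $\omega\in\mathcal F$,
\[
\Pi(u_j>-M/4\text{ for all }j\in U\mid\omega)\le m^{-c_3|U|/(32\Delta)}.
\]
Together with the bound on $\Pi(\mathcal F^c)$, this proves \eqref{eq:goal}.
\end{proof}

\subsection*{Proof of Proposition \ref{pro:ising}}

Take $\cB$ and $R$ as in the proof of Theorem~\ref{thm:ckl}(a). It again suffices to show that $Q(\cB)\le p^{-c_2q}$, with $c_2$ independent of $c$. On $\cB$, the event $\mathcal O_S$ holds and at most $R$ coordinates exceed $1$ in absolute value.

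Since $2e(T)=\Delta|T|-|\partial T|$, the selected set has law $Q(T)\propto\exp(-a'|T|-b|\partial T|)$ for some real $a'$. Given $T$, the coordinates in $T$ exceed $1$ in absolute value independently, with a common probability $\pi_1$. If $\pi_1\le p^{-1/4}$, then $Q(\cB)\le2^qp^{-q/8}$ and we are done. Otherwise Chernoff's bound gives $Q(\cB,\ |T|>\sqrt p)\le\exp(-p^{1/4}/8)\le e^{-R}$. It remains to bound the probability that $|T|\le\sqrt p$ and $|T\cap S|\ge q/2$. There are three cases.

If $a'\le-p^{-1/2}$, comparing each set with its complement gives $Q(|T|\le\sqrt p)\le e^{2-\sqrt p}\le e^{-R}$.

If $a'+b\Delta\le\frac14\log p$, then each vertex is selected with conditional probability at least $p^{-1/4}/2$, given all the others. So $Q(|T|\le\sqrt p)\le\exp(-p^{3/4}/16)\le e^{-R}$.

In the remaining case, $\phi\le\Delta$ implies that $a'+b\phi\ge c_3\log p$ with $c_3=\phi/(8\Delta)$. Let $U\subset T$ with $|T|\le\sqrt p$, and let $T_0$ be the union of the components of $T$ that meet $U$. Then
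\[
Q(T)/Q(T\setminus T_0)=\exp(-a'|T_0|-b|\partial T_0|)\le p^{-c_3|T_0|}.
\]
By (F5), $Q(T\supset U,\ |T|\le\sqrt p)\le\sum_{k\ge|U|}(2^\Delta p^{-c_3})^k$. Summing over the sets $U\subset S$ with $|U|\ge q/2$ completes the proof. \qed

\subsection*{Proof of Theorem \ref{thm:cluster}}

We again verify the conditions of Lemma~\ref{lem:contract}. Call a cluster active if it contains a coordinate with $|\theta_j|>1/p$, and let $\cA$ be the union of the active clusters. Given the kept edges, $\E|\theta_j|=p^{-15/2}$. So the clusters are active independently, each with probability at most $p^{-5}$.

If $\cA=T$, then $T$ is spanned by a forest of kept edges whose trees span distinct active clusters. Thus $\pi(T)\le\sum_F\prod_{\mathsf t\in F}p^{-5}\varrho^{|\mathsf t|-1}$, where $F$ ranges over the forests in $\cG$ with vertex set $T$ and $|\mathsf t|$ is the number of vertices of the tree $\mathsf t$. A depth-first traversal shows that $\cG$ has at most $p\Delta^{2(k-1)}$ subtrees with $k$ vertices. The square root is subadditive and $e\sqrt\varrho\,\Delta^2=1/2$, so
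\[
\sum_T\pi(T)^{1/2}e^{|T|}\le\prod_{\mathsf t}\big\{1+ep^{-5/2}(e\sqrt\varrho)^{|\mathsf t|-1}\big\}\le\exp(2ep^{-3/2})\le2.
\]
This is condition (ii).

For condition (i), let $\theta_0$ vanish off a set $S$ with at most $q$ vertices and $g$ components. With probability at least $\varrho^q(1-\varrho)^{\Delta q}$, a fixed spanning forest of $S$ is kept and all edges in $\partial S$ are deleted. The components of $S$ are then clusters. Each has $2B\le e^{u_j}\le2eB$ with probability at least $p^{-C}$, for an absolute constant $C$. Given this, each $j\in S$ has $|\theta_j-\theta_{0j}|\le1$ with probability at least $1/(2e^2B)$. Independently, no other cluster is active with probability at least $1/2$. Hence $-\log\Pi(\|\theta-\theta_0\|^2\le q+1)$ is at most an absolute constant times $q\log(\Delta B)+g\log p$. \qed

\end{document}
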